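\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}_\mu}

\begin{document}

\title{A Short Proof of the Stein-Exponents for Distributed Detection under Stringent Resource Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounhar, Sarkiss, and Wigger determined the Stein-exponent of distributed detection over a discrete memoryless channel in three setups: 1) sublinearly many channel uses; 2) a sublinear input cost almost surely; 3) a sublinear input cost in expectation. This paper gives one short, self-contained proof of their three theorems. The assumptions are theirs: finite alphabets, a strictly positive source pmf under the alternative, a unique zero-cost input in setups 2) and 3), and any type-I error threshold in $[0,1)$. All converses follow from a single lower bound on the probability of a rectangle, which we prove by induction from the convergence of power means to the geometric mean. The proof uses neither the blowing-up lemma nor the zero-rate converse of Shalaby and Papamarcou.
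\end{abstract}

\section{Introduction}

A sensor and a decision center each observe one component of a memoryless pair of sources, whose joint law is $P_{UV}$ under the null hypothesis and $Q_{UV}$ under the alternative. After $n$ observations and a transmission from the sensor, the decision center has to name the hypothesis. The Stein-exponent is the fastest exponential decay of the type-II error probability that is compatible with a type-I error probability of at most $\epsilon$.

For a noiseless link of positive rate, the problem goes back to Ahlswede and Csisz\'ar \cite{AC} and Han \cite{Han}. Recent converses for vanishing type-I error are given in \cite{WW}. At rate zero, it suffices for the sensor to report whether its observation is typical \cite{Han,HK}. Shalaby and Papamarcou \cite{SP} proved this for every $\epsilon<1$ when $Q_{UV}>0$. They find a large rectangle in the acceptance region and enlarge its sides with the blowing-up lemma.

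Bounhar, Sarkiss, and Wigger \cite{BSW} replaced the link by a discrete memoryless channel (DMC) and determined the exponent under three sublinear resource constraints. Their converse consists of several separate arguments. For the first two constraints, it invokes \cite{SP} and makes two reductions to Stein's lemma. For the expected cost constraint, it uses one change of measure on jointly typical sets, and a second one that is combined with the blowing-up lemma and a decomposition of $n$-letter divergences. Adamou and Wigger \cite{AW} later obtained the expected-cost exponents under a covertness constraint. They report a gap in one converse proof of \cite{BSW} and refer to a correction. We have not seen that correction, and our comparisons refer to the January 2026 version of \cite{BSW}.

Another line of work proves converses with functional inequalities. Liu, van Handel, and Verd\'u \cite{LvHV} replaced the blowing-up lemma by reverse hypercontractivity \cite{MOS}, and Sreekumar \emph{et al.} \cite{SHCB} applied this method to zero-rate quantum testing. Reverse Brascamp--Lieb inequalities are characterized by duality in \cite{LCCV}. Exponentially sharp lower bounds on the probability of a rectangle are obtained with couplings in \cite{YAC,Yu}.

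In this paper, all converses of \cite{BSW} are derived from one inequality, Lemma~\ref{lem}. It belongs to the family just described, and we claim no novelty for inequalities of this type or for their tensorization. The simplification rests on two observations.

First, with sublinear resources the power that appears in such an inequality may be any constant, however large. The one-letter inequality then takes a few lines. The geometric mean of a product $a(U)b(V)$ depends only on the marginal laws of $U$ and $V$, and power means of small order are uniformly close to geometric means. No concentration inequality, semigroup, duality theorem, or $n$-letter auxiliary distribution is needed.

Second, one rectangle serves for all the bounds. We select it by the pigeonhole argument of \cite{SP}, applied to the channel inputs of low weight. Each of the four exponents in \cite{BSW} then comes from applying the lemma to the sources, to the channel, or to both.

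To summarize, Sections~\ref{sec:1}--\ref{sec:3} state the theorems of \cite{BSW}, and the appendices prove them together. Appendices~\ref{app:lem} and~\ref{app:conv} contain the converse, which is the contribution of this paper. Appendix~\ref{app:ach} analyzes the coding schemes, which are those of \cite{BSW}, in one calculation.

\textit{Notation:} Alphabets are finite and logarithms are natural. A probability mass function (pmf) $F$ on $\cU\times\cV$ has marginals $F_U$ and $F_V$ and $n$-fold product $F^n$. We write $D(\cdot\|\cdot)$ for relative entropy and $h$ for binary entropy. The set $\cT(R)$ consists of the length-$n$ sequences whose type is within $\mu$ of the pmf $R$ in every entry.

\section{Detection with Sublinearly Many Channel Uses}\label{sec:1}

\subsection{Problem Setup}

The sensor observes $U^n$ and the decision center observes $V^n$. The pairs $(U_i,V_i)$ are independent, with pmf $P_{UV}$ if $\cH=0$ and $Q_{UV}$ if $\cH=1$. As in \cite{BSW}, we assume throughout that
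\begin{equation}\label{eq:pos}
Q_{UV}(u,v)>0\quad\text{for all }(u,v)\in\cU\times\cV.
\end{equation}
The sensor sends $X^N=f(U^n)$ over a DMC whose output pmf on $\cY$, given input $x\in\cX$, is $\Gamma_x$. We put $\Gamma_{x^N}=\Gamma_{x_1}\otimes\cdots\otimes\Gamma_{x_N}$. The decision center receives $Y^N$ and declares $\hat\cH=g(V^n,Y^N)\in\{0,1\}$. The functions $f$ and $g$ depend on $n$, and their error probabilities are
\[
\alpha_n=\Pr[\hat\cH=1\mid\cH=0],\qquad \beta_n=\Pr[\hat\cH=0\mid\cH=1].
\]
In \emph{setup 1}, the number of channel uses is $N=k(n)$, where $k(n)\to\infty$ and $k(n)=o(n)$.

\begin{definition}
For $\epsilon\in[0,1)$, the Stein-exponent $\theta^\star(\epsilon)$ of a setup is the supremum of $\liminf_{n}-\frac1n\log\beta_n$ over all sequences of pairs $(f,g)$ that obey the constraint of the setup and satisfy $\limsup_n\alpha_n\le\epsilon$.
\end{definition}

The DMC is \emph{partially-connected} if
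\begin{equation}\label{eq:partial}
\Gamma_{x_0}(y^*)>0=\Gamma_{x_1}(y^*)\quad\text{for some }x_0,x_1\in\cX\text{ and }y^*\in\cY,
\end{equation}
and \emph{fully-connected} otherwise. In the latter case each output is reachable from all inputs or from none. We delete the unreachable outputs, so that $\gamma\triangleq\min_{x,y}\Gamma_x(y)>0$.

\subsection{Results}

Define
\begin{equation}\label{eq:E01}
E_0\triangleq D(P_V\|Q_V),\qquad E_1\triangleq\min_{F\colon F_U=P_U,\ F_V=P_V}D(F\|Q_{UV}).
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{BSW}}]\label{thm1}
Assume \eqref{eq:pos} and let $\epsilon\in[0,1)$. In setup 1, $\theta^\star(\epsilon)=E_1$ if the DMC is partially-connected, and $\theta^\star(\epsilon)=E_0$ if it is fully-connected.
\end{theorem}
\begin{IEEEproof}
Combine the upper bounds $E_1$ and $E_0$ of Appendix~\ref{app:conv} with Schemes a) and b) of Appendix~\ref{app:ach}.
\end{IEEEproof}

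\section{Detection under an Almost-Sure Resource Constraint}\label{sec:2}

Now let $N=n$. Each input has a cost $c(x)\ge0$, which vanishes for exactly one input, called $0$. Fix constants $0<c_{\min}\le c_{\max}$ such that $c_{\min}\le c(x)\le c_{\max}$ for all $x\ne0$. The budgets $C_n\ge0$ satisfy $C_n\to\infty$ and $C_n=o(n)$. \emph{Setup 2} requires
\begin{equation}\label{eq:as}
\sum_{i=1}^n c(X_i)\le C_n
\end{equation}
with probability one under both hypotheses. By \eqref{eq:pos}, this means that \eqref{eq:as} holds for every value of $U^n$.

\begin{theorem}[{\cite[Theorem 3]{BSW}}]\label{thm2}
Assume \eqref{eq:pos} and let $\epsilon\in[0,1)$. For every DMC, the Stein-exponent of setup 2 equals that of setup 1.
\end{theorem}
\begin{IEEEproof}
The bounds and schemes used for Theorem~\ref{thm1} are proved in the appendices for both setups.
\end{IEEEproof}

\section{Detection under Expected Resource Constraints}\label{sec:3}

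\emph{Setup 3} is obtained from setup 2 by relaxing \eqref{eq:as} to
\begin{equation}\label{eq:exp}
\sum_{i=1}^n\mathbb{E}[c(X_i)\mid\cH=\mathsf H]\le C_n,
\end{equation}
required either for $\mathsf H=0$ alone or for both $\mathsf H=0$ and $\mathsf H=1$. Define
\begin{equation}\label{eq:E23}
\Delta\triangleq\max_{x\in\cX}D(\Gamma_0\|\Gamma_x),\qquad
E_2\triangleq E_0+\Delta,\qquad
E_3\triangleq\min_{F\colon F_U=Q_U,\ F_V=P_V}D(F\|Q_{UV}).
\end{equation}

\begin{theorem}[{\cite[Theorem 4]{BSW}}]\label{thm3}
Assume \eqref{eq:pos} and let $\epsilon\in[0,1)$. In setup 3:
\begin{enumerate}
\item For a partially-connected DMC, $\theta^\star(\epsilon)=E_1$ under either form of the constraint.
\item For a fully-connected DMC,
\[
\theta^\star(\epsilon)=
\begin{cases}
\min\{E_1,E_2\}&\text{if \eqref{eq:exp} is required for $\mathsf H=0$ alone},\\
\min\{E_1,E_2,E_3\}&\text{if \eqref{eq:exp} is required for both hypotheses}.
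\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Combine the upper bounds $E_1$, $E_2$, and $E_3$ of Appendix~\ref{app:conv} with Schemes a) and c) of Appendix~\ref{app:ach}.
\end{IEEEproof}

\section{Summary}

Under each of the three constraints, some low-weight input is sent on a set $A$ of sensor observations and leads to acceptance, with probability bounded away from zero, on a set $B$ of local observations. Neither set is exponentially unlikely under $\cH=0$. Each exponent describes one way of being accepted under $\cH=1$ while $V^n\in B$. The sensor's observation may fall in $A$, which gives $E_1$. On a fully-connected DMC the sensor may instead send any low-weight input, which gives $E_0$ or $E_3$, or the channel may make an arbitrary input look like the all-zero input, which gives $E_2$. Lemma~\ref{lem} bounds all these probabilities from below.

\appendices

\section{A Lower Bound on the Probability of a Rectangle}\label{app:lem}

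In this appendix, $\cU$ and $\cV$ are arbitrary finite sets.

\begin{lemma}\label{lem}
For every pmf $F$ on $\cU\times\cV$ and all $q,\delta>0$, there is an integer $K=K(F,q,\delta)\ge1$ with the following property. For all $n$, all pmfs $Q_1,\dots,Q_n$ on $\cU\times\cV$ with entries at least $q$, and all $A\subseteq\cU^n$ and $B\subseteq\cV^n$,
\begin{equation}\label{eq:lem}
(Q_1\otimes\cdots\otimes Q_n)(A\times B)\ \ge\ \big[F_U^n(A)\,F_V^n(B)\big]^K\prod_{i=1}^n e^{-D(F\|Q_i)-\delta}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
\underline{One letter:} For vectors $a\in[0,1]^{\cU}$ and $b\in[0,1]^{\cV}$, let
\[
M_K(a,b)\triangleq\Big(\sum_u F_U(u)\,a_u^{1/K}\Big)^K\Big(\sum_v F_V(v)\,b_v^{1/K}\Big)^K.
\]
A weighted power mean decreases to the weighted geometric mean as its order decreases to $0$ \cite[Ch.~II]{HLP}. So, as $K\to\infty$, the function $M_K$ decreases pointwise to
\[
G(a,b)\triangleq\prod_u a_u^{F_U(u)}\prod_v b_v^{F_V(v)}=\prod_{u,v}(a_ub_v)^{F(u,v)},
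\]
where factors with exponent zero are omitted. On a compact set, monotone convergence of continuous functions to a continuous limit is uniform (Dini's theorem). We can therefore fix $K$ such that $M_K\le G+\delta q$ everywhere.

Let $Q$ be a pmf with entries at least $q$, and put $Z\triangleq\sum_{u,v}Q(u,v)a_ub_v$. The arithmetic--geometric mean inequality with weights $F$ gives
\[
Z\ \ge\prod_{(u,v)\colon F(u,v)>0}\Big(\frac{Q(u,v)\,a_ub_v}{F(u,v)}\Big)^{F(u,v)}=e^{-D(F\|Q)}\,G(a,b).
\]
If $\max_u a_u=\max_v b_v=1$, then also $Z\ge q$, and thus $M_K(a,b)\le(e^{D(F\|Q)}+\delta)Z\le e^{D(F\|Q)+\delta}Z$. That is,
\begin{equation}\label{eq:one}
\sum_{u,v}Q(u,v)\,a_ub_v\ \ge\ e^{-D(F\|Q)-\delta}\,M_K(a,b).
\end{equation}
Both sides are homogeneous of degree one in $a$ and in $b$, so \eqref{eq:one} holds for all $a$ and $b$.

\underline{Induction:} For $n=1$, apply \eqref{eq:one} to the indicators of $A$ and $B$. For $n>1$, let $A_u\subseteq\cU^{n-1}$ and $B_v\subseteq\cV^{n-1}$ be the sections of $A$ and $B$ with last letters $u$ and $v$. Put $a_u=F_U^{n-1}(A_u)^K$ and $b_v=F_V^{n-1}(B_v)^K$. By the induction hypothesis, the left-hand side of \eqref{eq:lem} is
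\[
\sum_{u,v}Q_n(u,v)\,(Q_1\otimes\cdots\otimes Q_{n-1})(A_u\times B_v)\ \ge\ \Big(\sum_{u,v}Q_n(u,v)\,a_ub_v\Big)\prod_{i=1}^{n-1}e^{-D(F\|Q_i)-\delta}.
\]
Now apply \eqref{eq:one}, noting that $M_K(a,b)=[F_U^n(A)F_V^n(B)]^K$.
\end{IEEEproof}

\begin{corollary}\label{cor}
In the setting of Lemma~\ref{lem}, suppose that $F_U^n(A)F_V^n(B)\ge e^{-r_n}$ with $r_n=o(n)$. Then
\[
(Q_1\otimes\cdots\otimes Q_n)(A\times B)\ \ge\ \exp\Big(-\sum_{i=1}^nD(F\|Q_i)-o(n)\Big),
\]
where the $o(n)$ term depends only on $F$, $q$, and the sequence $r_n$.
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:lem}, the term can be taken to be $\inf_{\delta>0}\{K(F,q,\delta)\,r_n+n\delta\}$.
\end{IEEEproof}

When $|\cU|=1$, the corollary is a statement about the single set $B$. We call this its \emph{one-set form}.

\section{Converse Proof of Theorems \ref{thm1}--\ref{thm3}}\label{app:conv}

Fix a sequence of admissible pairs $(f,g)$ with $\limsup_n\alpha_n\le\epsilon$. Put $\eta\triangleq(1-\epsilon)/4$ and let $n$ be large. Given input $x^N$ and local observation $v^n$, the probability of declaring $\hat\cH=0$ is
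\[
\phi(x^N,v^n)\triangleq\Gamma_{x^N}\big(\{y^N\colon g(v^n,y^N)=0\}\big).
\]
The mean of $\phi(f(U^n),V^n)$ is $1-\alpha_n\ge3\eta$ under $\cH=0$, and it is $\beta_n$ under $\cH=1$.

\noindent\underline{Light inputs:} In setup 1, name an arbitrary input $0$ and let $\ell=k(n)$. In setups 2 and 3, let $\ell=C_n/(\eta c_{\min})$. Call $x^N$ \emph{light} if it has at most $\ell$ non-zero entries. Since $\ell=o(n)$ and $N\le n$, the number of light inputs is at most
\[
\sum_{j\le\ell}\binom nj|\cX|^j\le e^{nh(\ell/n)}|\cX|^{\ell}=e^{o(n)}.
\]
Let $L\triangleq\{u^n\colon f(u^n)\text{ is light}\}$. In setups 1 and 2, $L=\cU^n$. In setup 3, an input that is not light costs more than $C_n/\eta$. By Markov's inequality, $L$ then has probability at least $1-\eta$ under each hypothesis for which \eqref{eq:exp} is required.

\noindent\underline{The rectangle:} Under $\cH=0$, each of the events $\{U^n\notin L\}$ and $\{\phi(f(U^n),V^n)<\eta\}$ contributes at most $\eta$ to the mean of $\phi(f(U^n),V^n)$. Hence
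\[
\Pr\big[U^n\in L,\ \phi(f(U^n),V^n)\ge\eta\ \big|\ \cH=0\big]\ge\eta.
\]
Split this event according to the value of $f(U^n)$. There are at most $e^{o(n)}$ parts, so for some light input $\bar x^N$ the sets
\[
A\triangleq\{u^n\colon f(u^n)=\bar x^N\},\qquad B\triangleq\{v^n\colon\phi(\bar x^N,v^n)\ge\eta\}
\]
satisfy $P_{UV}^n(A\times B)\ge e^{-o(n)}$. In particular,
\begin{equation}\label{eq:AB}
P_U^n(A)\ge e^{-o(n)},\qquad P_V^n(B)\ge e^{-o(n)}.
\end{equation}
The one-set form of Corollary~\ref{cor}, with $F=P_V$ and $Q_i=Q_V$, then gives
\begin{equation}\label{eq:QB}
Q_V^n(B)\ge e^{-nE_0-o(n)}.
\end{equation}

\subsection{Upper Bound $E_1$ for Every DMC}

Let $F$ attain the minimum in \eqref{eq:E01}. By \eqref{eq:AB} and Corollary~\ref{cor} with $Q_i=Q_{UV}$, in all three setups
\[
\beta_n\ge\eta\,Q_{UV}^n(A\times B)\ge e^{-nE_1-o(n)}.
\]

\subsection{Upper Bounds $E_0$ and $E_3$ for Fully-Connected DMCs}

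Changing one input letter multiplies the probability of any output sequence by at least $\gamma$. A light input differs from $\bar x^N$ in at most $2\ell$ letters. Thus
\begin{equation}\label{eq:light}
\phi(x^N,v^n)\ge\eta\gamma^{2\ell}=e^{-o(n)}\quad\text{for all light }x^N\text{ and all }v^n\in B,
\end{equation}
and so $\beta_n\ge e^{-o(n)}\,Q_{UV}^n(L\times B)$.

In setups 1 and 2, we have $L=\cU^n$, and \eqref{eq:QB} yields $\beta_n\ge e^{-nE_0-o(n)}$.

In setup 3 with the constraint under both hypotheses, $Q_U^n(L)P_V^n(B)\ge(1-\eta)e^{-o(n)}$. Apply Corollary~\ref{cor} to $L\times B$, with $Q_i=Q_{UV}$ and with $F$ attaining the minimum in \eqref{eq:E23}. This yields $\beta_n\ge e^{-nE_3-o(n)}$.

\subsection{Upper Bound $E_2$ for Fully-Connected DMCs}

Consider setup 3, and let $v^n\in B$ and $x^n\in\cX^n$ be arbitrary. The all-zero input is light, so by \eqref{eq:light} the set $\{y^n\colon g(v^n,y^n)=0\}$ has $\Gamma_0^n$-probability at least $\eta\gamma^{2\ell}$. Apply the one-set form of Corollary~\ref{cor} to this set, with $F=\Gamma_0$, $Q_i=\Gamma_{x_i}$, and $q=\gamma$. It gives $\phi(x^n,v^n)\ge e^{-n\Delta-o(n)}$, where the $o(n)$ term depends on neither $x^n$ nor $v^n$. With \eqref{eq:QB},
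\[
\beta_n\ge Q_V^n(B)\,e^{-n\Delta-o(n)}\ge e^{-nE_2-o(n)}.
\]
This completes the converses of all three theorems.

\section{Achievability Proof of Theorems \ref{thm1}--\ref{thm3}}\label{app:ach}

We use two standard facts about a pmf $R$ on $d$ letters. First, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
R^n\big(\cT(R)^c\big)\le\frac{d}{4n\mu^2}.
\end{equation}
Second, there are at most $(n+1)^d$ types, and the sequences of type $\pi$ have total $R^n$-probability at most $e^{-nD(\pi\|R)}$ \cite[Ch.~2]{CK}.

Fix $\delta>0$. When $R>0$, the function $D(\cdot\|R)$ is continuous on the compact set of pmfs. The second fact therefore shows that, for a sufficiently small fixed $\mu>0$ and all large $n$,
\begin{equation}\label{eq:types}
\begin{aligned}
Q_V^n\big(\cT(P_V)\big)&\le e^{-n(E_0-\delta)},&\qquad
Q_{UV}^n\big(\cT(P_U)\times\cT(P_V)\big)&\le e^{-n(E_1-\delta)},\\
\Gamma_{\hat x}^n\big(\cT(\Gamma_0)\big)&\le e^{-n(\Delta-\delta)},&
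Q_{UV}^n\big(\cT(Q_U)\times\cT(P_V)\big)&\le e^{-n(E_3-\delta)}.
\end{aligned}
\end{equation}
The bound with $\Delta$ is for fully-connected DMCs, and $\hat x$ attains the maximum in \eqref{eq:E23}.

Each scheme is specified by a set $S\supseteq\cT(P_U)$, two codewords $s,t\in\cX^N$, and a set $W\subseteq\cY^N$ with $\Gamma_s(W)\to1$. We describe the schemes for large $n$. For the finitely many other $n$, the sensor sends only zeros.

\noindent\underline{Sensor:} Transmit $s$ when $U^n\in S$, and $t$ when $U^n\notin S$.

\noindent\underline{Decision center:} Declare $\hat\cH=0$ exactly when $V^n\in\cT(P_V)$ and $Y^N\in W$.

\noindent\underline{Analysis of $\alpha_n$ and $\beta_n$:} By the union bound and \eqref{eq:cheb},
\begin{equation}\label{eq:alpha}
\alpha_n\le P_U^n(S^c)+P_V^n\big(\cT(P_V)^c\big)+\Gamma_s(W^c)=\Gamma_s(W^c)+o(1),
\end{equation}
which tends to $0$. Distinguishing whether $U^n\in S$ gives
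\begin{equation}\label{eq:beta}
\beta_n\le Q_{UV}^n\big(S\times\cT(P_V)\big)+Q_V^n\big(\cT(P_V)\big)\,\Gamma_t(W).
\end{equation}
We insert \eqref{eq:types} into \eqref{eq:beta} for three choices.

\noindent\underline{a) Partially-connected DMC, all setups:} Let $m=k(n)$ in setup 1 and $m=\lfloor C_n/c_{\max}\rfloor$ otherwise. With $x_0,x_1,y^*$ as in \eqref{eq:partial}, let $s$ consist of $m$ copies of $x_0$ and let $t$ consist of $m$ copies of $x_1$, both padded with zeros to length $N$. In setups 2 and 3, each costs at most $C_n$. Let $S=\cT(P_U)$, and let $W$ be the event that $y^*$ is among the first $m$ outputs. Then $\Gamma_s(W^c)=(1-\Gamma_{x_0}(y^*))^m\to0$ and $\Gamma_t(W)=0$. Hence $\beta_n\le e^{-n(E_1-\delta)}$.

\noindent\underline{b) Local test, setups 1 and 2:} Let $s=t=0^N$, $S=\cU^n$, and $W=\cY^N$. No cost is incurred, and $\beta_n\le2e^{-n(E_0-\delta)}$.

\noindent\underline{c) Fully-connected DMC, setup 3:} Let $s=0^n$, $t=(\hat x,\dots,\hat x)$, and $W=\cT(\Gamma_0)$, so that $\Gamma_s(W)\to1$ by \eqref{eq:cheb}. Let $S=\cT(P_U)$ if \eqref{eq:exp} is required for $\mathsf H=0$ alone, and $S=\cT(P_U)\cup\cT(Q_U)$ otherwise. By \eqref{eq:cheb}, the expected cost under each constrained hypothesis is at most $c_{\max}|\cU|/(4\mu^2)$. This is a constant, and so it is eventually below $C_n$. Moreover,
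\[
\beta_n\le e^{-n(E_1-\delta)}+e^{-n(E_2-2\delta)}+e^{-n(E_3-\delta)},
\]
and the last term is absent when $S=\cT(P_U)$.

Since $\delta>0$ was arbitrary, the exponents in Theorems~\ref{thm1}--\ref{thm3} are lower bounds on $\theta^\star(\epsilon)$ for every $\epsilon\in[0,1)$. This completes the proof.

\begin{remark}
The proof also gives the two extensions of Theorem~\ref{thm1} noted in \cite[Remarks 1 and 2]{BSW}. First, let $k$ be fixed. The converse and Scheme b) are unchanged, and by \eqref{eq:alpha} Scheme a) works whenever $\epsilon\ge(1-\Gamma_{x_0}(y^*))^k$. Second, the fully-connected case does not need \eqref{eq:pos}. Its proof uses only $Q_V>0$, and letters with $P_V(v)=Q_V(v)=0$ can be deleted. If $P_V(v)>0=Q_V(v)$ for some $v$, then $E_0=\infty$, and Scheme b) with $\mu<P_V(v)$ has $\beta_n=0$.
\end{remark}

\end{document}
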